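# The Ratio of Essential Graphs to DAGs, Skeleton by Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], the ratio of essential graphs (EGs) to directed acyclic graphs (DAGs) is estimated to be about 0.27, both overall and among the graphs with a connected skeleton. We ask which conditions on the skeleton can change this ratio. We prove that its limit is attained by almost every single skeleton, and by every family of skeletons that carries at least a fraction $\lambda^n$ of the DAGs on $n$ nodes, where $\lambda>1/4$. The constant $1/4$ is sharp. We also prove that the skeleton of a uniformly random DAG or EG is within total variation distance $o(1)$ of a binomial random graph with edge probability $1/2+(0.637\ldots)/n$.

## 1 Introduction

An essential graph (EG) represents a Markov equivalence class of directed acyclic graphs (DAGs). The ratio of EGs to DAGs therefore measures how much a learning algorithm shrinks its search space by working with classes. All our graphs are labeled, and we write # for the number of graphs of a given kind on $n$ nodes.

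Gillispie and Perlman computed the ratio for up to 10 nodes [2], and Peña estimated it for up to 31 nodes [1]. Both found that it settles near 0.27. Schmid and Sly then proved that it converges to a positive constant, which we call $c$ [3]. Peña found the same value for connected EGs (CEGs) and connected DAGs (CDAGs). He left open whether it also holds for the disconnected ones (DEGs and DDAGs), and he expected about $0.27^k$ for $k$ components. He also showed that almost all DAGs are connected, and remarked that the same is true of undirected graphs.

Connectivity is a property of the skeleton, that is, of the underlying undirected graph. This suggests two questions. Can any property of the skeleton change the ratio, and if so, how rare must it be? And is connectivity special, or do DAGs and EGs inherit every property that almost all graphs have?

In this paper, we answer both questions. The earlier asymptotic results that we know of count over many skeletons at once. This applies to [3] and to the enumeration of DAGs by number of arrows in [4]. For a fixed skeleton, Radhakrishnan et al. study generating functions for the classes and their complexity [5]. For a random skeleton, Reidys proves concentration of the logarithm of the number of DAGs [6]. Our questions require control of a single skeleton up to a factor $1+o(1)$.

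Section 2 answers the first question and Section 3 the second. Section 4 discusses what remains open. The formal statements and their proofs are in three appendices.

## 2 Extension from Connected Skeletons to Single Skeletons

Let $a(G)$ be the number of DAGs with skeleton $G$, and let
$$r(G)=\frac{\#\text{EGs with skeleton }G}{a(G)}.$$
This ratio is 1 for the empty graph and $1/n!$ for the complete graph.

Nevertheless, it is asymptotically constant on quasirandom skeletons. Suppose that the edges of $G$ are spread evenly with density $p\in(0,1)$, that at most one node has small degree, and that few adjacent nodes have almost the same neighbors. Theorem 1 shows that $r(G)$ is then close to a positive constant $c(p)$, which is given by formula (9). This is a deterministic statement. For instance, it applies to the Paley graphs.

For the binomial random graph $G(n,p)$, Theorem 2 gives the exact exponential order of the exceptions. For $0<\varepsilon<c(p)/2$,
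$$\Pr\big(|r(G(n,p))-c(p)|>\varepsilon\big)=(1-p)^{2n+o(n)}.$$
It also shows that $c(1/2)=c$, and that the ratio tends to $c$ in every family of skeletons that carries at least a fraction $\lambda^n$ of the DAGs, where $\lambda>1/4$. This fails at $\lambda=1/4$, because an isolated edge halves the ratio.

An isolated node is much cheaper than an isolated edge: it occurs in a fraction of order $2^{-n}$ of the DAGs. Hence
$$\frac{\#CEGs}{\#CDAGs}\to c\qquad\text{and}\qquad\frac{\#DEGs}{\#DDAGs}\to c,$$
and the limit for exactly two components is $c$ rather than $c^2$. These particular cases could also be derived from [3] by counting components. Theorem 2 needs no description of the family.

## 3 Extension from Connectivity to Every Property

Put $q=1-p$ and
$$\psi(x)=\sum_{k\ge0}q^{\binom k2}\frac{(-x)^k}{k!},\qquad \kappa=\frac{\rho\,\psi(q^2\rho)}{\psi(q\rho)},$$
where $\rho$ is the least positive zero of $\psi$. For $p=1/2$, we have $\rho=1.488\ldots$ and $\kappa=2.550\ldots$

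Theorem 3 shows that the skeleton of a uniformly random DAG, and also that of a uniformly random EG, is within total variation distance $o(1)$ of
$$G\Big(n,\ \frac12+\frac{\kappa}{4n}\Big).$$
The shift in the number of edges is a constant number of standard deviations. Consequently, a property holds for the skeletons of almost all DAGs, or of almost all EGs, if and only if it holds for almost all graphs. Connectivity is one example, so $\#CEGs/\#EGs\to1$, as conjectured in [1].

The shift corresponds to $\kappa/8\approx0.319$ extra arrows per node. Table 1 compares this with small cases.

**Table 1.** Excess of the mean number of arrows of a DAG over $\frac12\binom n2$.

| Nodes | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Excess | 0.167 | 0.420 | 0.713 | 1.022 |
| Increment | 0.167 | 0.253 | 0.293 | 0.309 |

Theorem 3 also counts the DAGs on a random skeleton. If $G=G(n,p)$ has $e(G)$ edges, then in probability
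$$a(G)=(1+o(1))\;\mathbb E\,a(G(n,p))\;\exp\Big(\frac{\kappa}{n}\Big(e(G)-p\binom n2\Big)-\frac{pq\kappa^2}{4}\Big).\tag{1}$$
The number of EGs with skeleton $G$ is $c(p)+o(1)$ times this. Thus, both numbers are asymptotically log-normal, and both are determined up to a factor $1+o(1)$ by the number of edges.

## 4 Discussion

We have shown that the value 0.27 is the ratio of almost every individual skeleton. Prior knowledge about the skeleton cannot change the average gain from using EGs unless it leaves only a fraction $4^{-n+o(n)}$ or less of the DAGs.

Our results concern dense skeletons. Sparsity constraints leave far fewer DAGs than this, and our theorems do not cover them. It would be interesting to know how fast $p$ may tend to 0 while the number of edges still determines $a(G)$. Our proof also gives no rate of convergence, and we have not evaluated (9) numerically: the value $c\approx0.27$ comes from [1, 2].

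## Appendix A: Counting DAGs with a Given Skeleton

We determine how $a(G)$ changes when a node is deleted. We cut a DAG at a layer with one node, as is done for uniformly random DAGs in [3, 7]. In place of generating functions, we use a maximum principle of the kind familiar from the Choquet–Deny theorem.

**Notation.** Let $G$ have node set $V$, with $|V|=n$. Let $e(X,Y)$ count the adjacent pairs in $X\times Y$, and let $N(B)$ be the set of nodes outside $B$ with a neighbor in $B$. We write $\langle f\rangle$ for the mean of a function $f$ on $V$, and $\mu(F)$ for the probability that $G(k,p)$ equals a given graph $F$ on $\{1,\dots,k\}$.

Fix $p\in(0,1)$ and $0<\delta<p/2$. The *defect* of $G$ is
$$\max\Big\{\frac1n,\ \ 2\delta-\frac{\min_v\deg v}{n},\ \ \max_{X,Y\subseteq V}\frac{\big|e(X,Y)-p|X||Y|\big|}{n^2}\Big\}.$$
Deleting $j\le n/2$ nodes turns a defect $d$ into at most $4d+j/n$.

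Throughout this appendix, $G$ has sufficiently small defect. A term $o(1)$ tends to 0 with the defect, uniformly once $p$, $\delta$ and the integers $k,K$ are fixed. A term $\eta_K$ does not depend on $G$ and tends to 0 as $K\to\infty$. "Almost all" means all but a fraction $o(1)$.

We use the counting lemma for quasirandom graphs [8]. For a graph $F$ on $\{1,\dots,k\}$ and uniformly bounded functions $f_i$,
$$n^{-k}\sum_{(v_1,\dots,v_k)\text{ inducing }F}\ \prod_i f_i(v_i)=\mu(F)\prod_i\langle f_i\rangle+o(1).$$
This follows by replacing the indicators of adjacency and non-adjacency by $p$ and $q$, one at a time. Taking first and second moments shows that almost all $k$-sets have $(q^k+o(1))n$ common non-neighbors.

An *orientation* always means an acyclic one. Let $a(G\mid X)$ count the orientations whose sources all lie in $X$. Greene and Zaslavsky proved that $a(G\mid\{v\})$ does not depend on $v$ [9]. We call this number $b(G)$.

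A set $A$ is *ancestral* if it contains the parents of all its nodes. It is ancestral in exactly $a(G[A])\,a(G-A)$ orientations.

Take an orientation of $G-v$, fix a topological order, and make the first $i$ neighbors of $v$ its parents and the others its children. Letting $i$ run from 1 to $\deg v$ gives $a(G)\ge\deg(v)\,a(G-v)$ and $b(G)\ge\deg(v)\,b(G-v)$. Hence, for $B\subseteq A$ and $|A|\le\delta n/2$,
$$\frac{a(G-A)}{a(G-B)}\le(\delta n)^{-|A\setminus B|},\qquad b(G-A)\le(\delta n)^{-|A\setminus B|}\,b(G-B).\tag{2}$$
In particular, if a family comprises a fraction $\varphi$ of the $k$-sets, then in a uniformly random orientation
$$\mathbb E(\text{number of ancestral members of the family})\le\varphi\,\delta^{-k}.\tag{3}$$

**Lemma 1.** There is a constant $\gamma>0$ such that $n\,b(G)\ge\gamma\,a(G)$.

*Proof.* The probability that $G(k,p)$ has no component with at least $k/2$ nodes is at most $2^kq^{3k^2/16}$. Fix $k$ so that this is at most $\delta^k/4$, and so that $q^{k/2}<\delta/2$.

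Call $B$ a *hub* if $|B|\le k$, the graph $G[B]$ is connected, and at most $\delta n/2$ nodes lie outside $B\cup N(B)$. By the counting lemma, at most a fraction $\delta^k/2$ of the $k$-sets contain no hub. Every orientation has an ancestral $k$-set. By (3), at least half of the orientations have one that contains a hub. Then (2) gives
$$a(G)/2\le k!\,\delta^{-k}\sum_{\text{hubs }B}a(G-B).$$

For a hub $B$, (2) and a union bound give $a(G-B\mid N(B))\ge a(G-B)/2$. Each orientation counted on the left extends to an orientation of $G$ that has a single source and in which $B$ is ancestral. So, if $Y$ counts the ancestral sets with at most $k$ nodes in a uniformly random orientation, then
$$\mathbb E\big(Y\,1_{\text{single source}}\big)\ge\frac{\delta^k}{4\,k!}.$$
The union of two ancestral sets is ancestral. Thus, $Y^2$ is at most $16^k$ times the number of ancestral sets with at most $2k$ nodes, and $\mathbb EY^2$ is bounded by (3). By the Cauchy–Schwarz inequality, the probability of a single source is bounded below. This probability is $n\,b(G)/a(G)$. ∎

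Put $y_v(G)=n\,b(G-v)/b(G)$. Since $b(G)\le a(G-v)$, Lemma 1 and (2) show that both $y_v(G)$ and $n\,a(G-v)/a(G)$ lie in $[\gamma,1/\delta]$.

Let $G/A$ be the simple graph obtained by merging a nonempty set $A$ into one node. If $|A|=o(n)$, its defect is $o(1)$. Applying the last bound to the merged node, and then (2), we get
$$a(G/A)\le\frac n\gamma(\delta n)^{-|A|}\,a(G).\tag{4}$$

The *layers* $L_1,L_2,\dots$ of an orientation are obtained by repeatedly removing all the sources. Let $T_k=L_1\cup\dots\cup L_k$. The *stem* is $T_i$ for the least $i\ge1$ with $|L_{i+1}|=1$, or $V$ if there is no such $i$.

**Lemma 2.** Choose an orientation uniformly, either among all orientations or among those with a single source. The stem has more than $K$ nodes with probability at most $\eta_K+o(1)$. For fixed $k$, the same holds for $T_k$.

*Proof.* Condition on $L_1,\dots,L_i$, and suppose that their union $B$ has at most $K$ nodes. The orientation of $G-B$ is then uniform among those whose sources lie in $N(L_i)\setminus B$. At least $\delta n\,b(G-B)\ge\delta\gamma\,a(G-B)$ of these have a single source. So $|L_{i+1}|=1$ with probability at least $\delta\gamma$, and (2) bounds the expected size of $L_{i+1}$ by $1/(\delta^2\gamma)$. Also, $\mathbb E|L_1|\le1/\delta$.

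Expose layers until the stem (or $T_k$) is known or more than $K$ nodes have been exposed. The expected number of exposed nodes is bounded independently of $K$. Now apply Markov's inequality. ∎

**Lemma 3.** For almost all $k$-sets $B$, all $X\subseteq V$ and all $w\in V$,

(i) $n^k\,a(G-B)/a(G)=\rho^k+o(1)$,

(ii) $a(G\mid X)/a(G)=\psi\big((1-|X|/n)\rho\big)+o(1)$, and

(iii) $n\,a(G-w)/a(G)=\rho\,\psi(q\rho)\big/\psi\big((1-\deg(w)/n)\rho\big)+o(1)$.

*Proof.* We first show, in three steps, that $y_w(G)$ is close to a constant for almost all $w$.

*Step 1: a mean value property.* Let $\pi_G(B)$ be the probability that a uniformly random orientation with a single source has stem $B$. For $|B|\le K$, such an orientation consists of three parts:

- an orientation of $G[B]$ with a single source and no other layer of size 1,
- a node $u\in N(L)\setminus B$, where $L$ is the last layer of that orientation, and
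- an orientation of $G-B$ whose only source is $u$.

Therefore,
$$\pi_G(B)=\frac{b(G-B)}{n\,b(G)}\sum|N(L)\setminus B|,\tag{5}$$
where the sum is over the possible first parts.

Each term of the sum is at least $\delta n$, and deleting a node $w\notin B$ changes it by at most 1. Hence
$$y_w(G)\,\pi_{G-w}(B)=(1+o(1))\,\pi_G(B)\,y_w(G-B).$$
By (2) and (5), the sets $B\ni w$ with $|B|\le K$ have total probability $o(1)$. For these sets, define $y_w(G-B)=y_w(G)$. Summing over $B$ and applying Lemma 2 to $G$ and to $G-w$, we obtain
$$\sum_{|B|\le K}\pi_G(B)\big(y_w(G-B)-y_w(G)\big)=O(\eta_K)+o(1).\tag{6}$$

*Step 2: a maximum principle.* Fix a real number $t$. Let $\Phi(G)=\langle(y(G)-t)^2\rangle$, and let $M$ be the upper limit of $\Phi(G)$ as the defect tends to 0. Call a sequence of graphs *extremal* if its defect tends to 0 and $\Phi\to M$. Expanding the square and using (6),
$$\sum_{|B|\le K}\pi_G(B)\big\langle(y(G-B)-y(G))^2\big\rangle=\sum_{|B|\le K}\pi_G(B)\big(\Phi(G-B)-\Phi(G)\big)+O(\eta_K)+o(1).$$
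Since $\Phi(G-B)\le M+o(1)$, the right side is at most $O(\eta_K)+o(1)$ along an extremal sequence. Moreover, $\pi_G(\{v\})\ge\delta\gamma/n$ by (5). As $K$ is arbitrary, every extremal sequence satisfies
$$n^{-2}\sum_{v\ne w}\big(y_w(G-v)-y_w(G)\big)^2\to0.\tag{7}$$

It follows that $\Phi(G-v)\to M$ in probability for a uniformly random $v$. Because (7) holds along every extremal sequence, it then holds in probability with $G-v$ in place of $G$. We can repeat this any fixed number of times. Thus, for uniformly random distinct nodes $v_1,\dots,v_k$,
$$n^k\,\frac{b(G-\{v_1,\dots,v_k\})}{b(G)}-\prod_{i=1}^ky_{v_i}(G)\to0\tag{8}$$
in probability. Both terms are bounded, so the convergence also holds in mean.

*Step 3: the extremal value.* Pass to a subsequence along which $\langle y\rangle\to s>0$. Let $g:V\to[-1,1]$ be any function, and consider a uniformly random orientation with a single source $v_1$.

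List the stem as $v_1,\dots,v_k$, and let $u$ be as in Step 1. The number of first parts compatible with these nodes depends only on the graph induced by $(v_1,\dots,v_k,u)$. So (5), (8) and the counting lemma give
$$\mathbb E\big(g(v_1)\,1_{|\text{stem}|=k}\big)=h_k\,\langle gy\rangle\,s^{k-1}+o(1),$$
where $h_k\ge0$ depends only on $k$ and $p$, and $h_1=p$.

Taking $g=1$ and using Lemma 2, we get $\sum_kh_ks^k=1$. This equation has at most one positive solution, so $s$ depends only on $p$. In particular, it does not depend on $t$.

By the theorem of Greene and Zaslavsky, $v_1$ is uniformly distributed. Summing over $k$ therefore gives $\langle g\rangle=\langle gy\rangle/s+o(1)$. With $g=\operatorname{sign}(y-s)$, this says that $\langle|y-s|\rangle\to0$ along our subsequence.

Now run Steps 2 and 3 again with $t=s$. We obtain $M=0$. Hence, for every graph of small defect, $y_w(G)=s+o(1)$ for almost all $w$. Deleting nodes one at a time gives $n^k\,b(G-B)/b(G)=s^k+o(1)$ for almost all $k$-sets $B$.

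*Step 4: the three claims.* Decompose all the orientations by their stem, as in (5) but allowing any first layer. Those with a stem of size $k$ number $n\,b(G)(h'_ks^k+o(1))$, where $h'_k$ depends only on $k$ and $p$. By Lemmas 1 and 2, $n\,b(G)/a(G)$ tends to a constant $\beta>0$. Applying this to both $G$ and $G-B$ proves (i) with $s$ in place of $\rho$.

A set $S$ consists of sources in $a(G-S)$ orientations if it is independent, and in none otherwise. Apply inclusion–exclusion to the sources outside $X$, truncated by the Bonferroni inequalities. With the counting lemma, this proves (ii) with $s$ in place of $\rho$.

The case $X=\emptyset$ gives $\psi(s)=0$. The bound $a(G\mid X)\ge|X|\,b(G)\ge\gamma|X|\,a(G)/n$ shows that $\psi>0$ on $[0,s)$. Thus, $s=\rho$.

Finally, $b(G)=a(G-w\mid N(w))$. Applying (ii) to $G-w$ gives (iii) with $\beta$ in the numerator. Almost all $w$ have degree $(p+o(1))n$ and satisfy (i) with $k=1$. Hence $\beta=\rho\,\psi(q\rho)$. ∎

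**Lemma 4.** There are constants $C$ and $\theta<1$ with the following property. Let $S$ and $X$ be disjoint sets with $|S|\in\{1,2\}$ and $|X|\ge\delta n$, and let $j\ge0$. In a uniformly random orientation, consider the event that some set $A$, disjoint from $S\cup X$ and with $|A|\ge j$, has both $A$ and $A\cup S$ ancestral. This event has probability at most $Cn^{-|S|}\theta^j+e^{-\Omega(n)}$.

*Proof.* The expected number of ancestral $i$-sets disjoint from $X$ is
$$Z_i(G)=\sum_{|A|=i,\ A\cap X=\emptyset}\frac{a(G[A])\,a(G-A)}{a(G)}.$$
Put $u_k=\mathbb E\,a(G(k,p))/k!$. By Lemma 3(i) and the counting lemma, $Z_k(G)\le((1-\delta)\rho)^ku_k+o(1)$.

Inclusion–exclusion over the sources gives the classical identity $\sum_ku_kx^k=1/\psi(x)$ [4, 10]. By Pringsheim's theorem, this series has radius of convergence $\rho$. So we can fix $k$ such that $Z_k\le1/2$ for all graphs of sufficiently small defect and all admissible $X$.

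Every orientation of $G[A]$ with $|A|\ge k$ has an ancestral $k$-set. Therefore,
$$Z_i(G)\le Z_k(G)\max_{|B|=k,\ B\cap X=\emptyset}Z_{i-k}(G-B).$$
The defect stays small enough while at most $\varepsilon_0n$ nodes are deleted, for some constant $\varepsilon_0>0$. Hence $Z_i(G)$ and $Z_i(G-S)$ are $O(\theta^i)$ for $i\le\varepsilon_0n$, where $\theta=2^{-1/k}$.

For such $i$, the expected number of $i$-sets $A$ as in the statement is at most
$$2\,\frac{a(G-S)}{a(G)}\,Z_i(G-S)=O(n^{-|S|}\theta^i).$$
A larger $A$ contains an ancestral set of size $\lfloor\varepsilon_0n\rfloor$ disjoint from $X$. Such a set exists with probability $e^{-\Omega(n)}$. ∎

## Appendix B: Asymptotic Behavior of the Ratio

Let $[D]$ be the equivalence class of a DAG $D$. Then $r(G)=\mathbb E(1/|[D]|)$ for a uniformly random orientation $D$ of $G$.

A *line* of $D$ is an edge whose direction varies within $[D]$. A *chain component* is a connected component of the graph of lines. An arrow $u\to v$ is *covered* if the parents of $v$ are exactly $u$ and the parents of $u$. We use three standard facts.

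- Two DAGs are equivalent if and only if they have the same skeleton and the same immoralities, that is, induced subgraphs $u\to v\leftarrow w$ [11].
- A chain component induces a chordal graph and contains no immorality, and all its nodes have the same parents outside it [12].
- The class $[D]$ consists of the DAGs reachable from $D$ by successively reversing covered arrows [13].

If $T$ is ancestral, the first fact shows that replacing $D[T]$ by an equivalent DAG gives a member of $[D]$. If $T$ also contains the ends of all the lines, then every member arises in this way, so $|[D]|=|[D[T]]|$.

**Theorem 1.** For each $p\in(0,1)$ there is a constant $c(p)>0$ with the following property. Let $G$ run through a sequence of graphs with $n\to\infty$ such that, for some fixed $\delta_0>0$,

(i) $e(X,Y)=p|X||Y|+o(n^2)$ uniformly in $X,Y\subseteq V$,

(ii) at most one node has degree below $\delta_0n$, and

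(iii) only $o(n)$ edges $uv$ have $|N(u)\triangle N(v)|<\delta_0n$.

Then $r(G)\to c(p)$.

*Proof.* We start with the case where all degrees are at least $\delta_0n$. Take $\delta<\min(\delta_0,p)/2$, so that the defect tends to 0.

We first bound the probability that there is a covered arrow $u\to v$ such that $u$ has at least $j$ proper ancestors.

A covered arrow can be contracted without creating a cycle. So a given edge $uv$ is covered with probability at most $2a(G/\{u,v\})/a(G)$, which is $O(1/n)$ by (4). The edges in (iii) therefore contribute $o(1)$.

For any other edge, put $S=\{u,v\}$ and $X=(N(u)\triangle N(v))\setminus S$. If $u\to v$ is covered, every node of $X$ is a child of $u$ or of $v$. Then the set $A$ of proper ancestors of $u$ avoids $S\cup X$, and both $A$ and $A\cup S$ are ancestral. Summing the bound of Lemma 4 over the edges, the total probability is $O(\theta^j)+o(1)$.

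Next we show that, with probability at least $1-\eta_k-o(1)$, the ends of all the lines lie in $T_k$. Suppose that an end $v$ lies outside $T_k$, and let $Q$ be its chain component. The DAG $D[Q]$ is connected and has no immorality, so it has a single source $x$. If $x'$ is the next node of $Q$ in a topological order, then $x\to x'$ is a covered arrow.

By the previous bound, we may assume that $x$ has fewer than $k/2$ proper ancestors. Every ancestor of $v$ is one of these or lies in $Q$. So the first $k$ ancestors of $v$ in the order form an ancestral $k$-set in which more than $k/2$ nodes induce a chordal graph.

The graph $G(k,p)$ has such an induced subgraph with probability at most $2^ke^{-\Omega(k^2)}$. Indeed, any $k/2$ nodes contain $\Omega(k^2)$ quadruples that pairwise share at most one node, and each independently induces a 4-cycle with a fixed positive probability. The claim now follows from (3). Therefore,
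$$r(G)=\mathbb E\big(1/|[D[T_k]]|\big)+O(\eta_k)+o(1).$$

We now compute this expectation. Fix a set $B$ of $m$ nodes and an orientation of $G[B]$ with $k$ layers, whose last layer $L$ has $\ell$ nodes. It equals $D[T_k]$ with probability $a(G-B\mid N(L)\setminus B)/a(G)$. This is always $O(n^{-m})$. By Lemma 3, for almost all $B$ it is $n^{-m}(\rho^m\psi(q^\ell\rho)+o(1))$. By the counting lemma and Lemma 2, the expectation tends to the sum in
$$c(p)=\lim_{k\to\infty}\ \sum_{m\ge k}\ \sum_F\frac{p^{e(F)}\,q^{\binom m2-e(F)}\,\rho^m\,\psi(q^{\ell(F)}\rho)}{m!\ |[F]|}.\tag{9}$$
Here $F$ ranges over the DAGs on $\{1,\dots,m\}$ with $k$ layers, $e(F)$ is the number of arrows, and $\ell(F)$ is the size of the last layer.

Every limit point of $r(G)$ is within $O(\eta_k)$ of the $k$-th sum. So the limit (9) exists and $r(G)\to c(p)$. For suitable $k$ and $K$, with probability at least $1/2$ all the lines lie in $T_k$ and $|T_k|\le K$. Hence $c(p)\ge1/(2\,K!)>0$.

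We continue with the case where some node $z$ has degree $d<\delta_0n$. By passing to subsequences and decreasing $\delta_0$, it suffices to treat $d=o(n)$. The first case then applies to $G_0=G-z$. Put $D_0=D-z$.

An orientation of $G_0$ has one extension to $G$ for each antichain in $N(z)$ under the ancestor order, because the parents of $z$ must form a down-set of $N(z)$. There are always $d+1$ antichains with at most one node. A larger set $A$ is an antichain in at most $a(G_0/A)$ orientations. By (4), the mean number of larger antichains is at most
$$\sum_{i\ge2}\binom di\frac n\gamma\big(\delta(n-1)\big)^{-i}=O(d^2/n)=o(d+1).$$
So $D_0$ is within total variation distance $o(1)$ of a uniformly random orientation of $G_0$.

Let $T$ be the union of the first $k$ layers of $D_0$. With probability at least $1-\eta_k-o(1)$, the following three statements hold.

- All the lines of $D_0$ lie in $T$, by the first case.
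- $T$ is disjoint from $N(z)$, by Lemma 2 and (3).
- No $v\in N(z)$ has all its $D_0$-parents in $N(z)$. For each $v$, this fails with probability $O(1/n)$, by Lemma 4 applied to $G_0$ with $S=\{v\}$, $X=N(v)\setminus(N(z)\cup\{z\})$ and $j=0$.

In that event, $T$ is ancestral in $D$ and no arrow at $z$ is covered. Consider the DAGs $D'$ obtained by replacing $D[T]$ with an equivalent DAG. They belong to $[D]$. None has a covered arrow at $z$, because the nodes outside $T$ keep their parents. Any other covered arrow of $D'$ is also covered in $D'-z$, so it is a line of $D_0$ and lies in $T$.

Thus, this set of DAGs is closed under reversing covered arrows, and it equals $[D]$. Hence $|[D]|=|[D_0]|$ in that event, and $r(G)=r(G_0)+o(1)$. ∎

To apply Theorem 1, let $\mu$ be the law of $G(n,p)$ and let
$$\nu(G)=\frac{\mu(G)\,a(G)}{\mathbb E\,a(G(n,p))}.$$
For $p=1/2$, $\nu$ is the law of the skeleton of a uniformly random DAG.

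Fix $0<\delta_0<\min(p,q)/2$. Call a pair of nodes *close* if $|N(u)\triangle N(v)|<\delta_0n$. Call $G$ *typical* if it has at most $\sqrt n$ close pairs and $|e(X,Y)-p|X||Y||\le n^{7/4}$ for all $X,Y$.

**Lemma 5.** Under both $\mu$ and $\nu$, the graph is typical with probability $1-e^{-\omega(n)}$. Moreover, let $q'>q$ and $i\in\{1,2\}$. If $\delta_0$ is small enough and $n$ is large, then under both laws the probability that at least $i$ nodes have degree below $\delta_0n$ is at most $(q')^{in}$.

*Proof.* Under $\mu$, Hoeffding's inequality and a union bound show that the condition on $e(X,Y)$ fails with probability $e^{-\Omega(n^{3/2})}$.

Fix $t$. If there are more than $\sqrt n$ close pairs and $n$ is large, some $t$ of them form a forest. Root its trees. For each node $w$ outside the forest, expose the adjacencies of $w$ from the roots outwards. Each of the $t$ pairs then differs at $w$ with conditional probability at least $\min(p,q)$. By Chernoff's bound, all $t$ pairs are close with probability at most $e^{-\alpha tn}$ for large $n$, where $\alpha>0$ does not depend on $t$. There are at most $n^{2t}$ forests and $t$ is arbitrary. This proves the first claim for $\mu$.

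The insertion argument before (2), with $i=0$ also allowed, gives $a(G)\ge(1+\deg v)\,a(G-v)$. Hence $\mathbb E\,a(G(n,p))\ge p^nn!$. As $a(G)\le n!$, we have $\nu\le p^{-n}\mu$, and the first claim follows for $\nu$.

Under $\mu$, $i$ given nodes all have degree below $\delta_0n$ with probability at most $\Pr(\mathrm{Bin}(n-2,p)<\delta_0n)^i$. In that event, deleting them divides $a(G)$ by at most $2^{i\delta_0n}$. The remaining graph is independent of the event, and $\mathbb E\,a(G(n,p))$ increases with $n$. So the same bound holds under $\nu$ with an extra factor $2^{i\delta_0n}$. The exponential rate of the binomial tail tends to $q$ as $\delta_0\to0$. A union bound over the nodes completes the proof. ∎

**Theorem 2.**

(i) For $0<\varepsilon<c(p)/2$, we have $\mu(|r-c(p)|>\varepsilon)=q^{2n+o(n)}$.

(ii) Let $\lambda>1/4$, and let $\mathcal S_n$ be a family of graphs that contains the skeletons of at least $\lambda^n\,\#DAGs$ DAGs. Then
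$$\frac{\#\text{EGs with skeleton in }\mathcal S_n}{\#\text{DAGs with skeleton in }\mathcal S_n}\to c(1/2)=c.$$

(iii) Claim (ii) is false for $\lambda=1/4$.

*Proof.* Fix $\varepsilon>0$ and $\delta_0$. By Theorem 1, for large $n$ every typical graph with at most one node of degree below $\delta_0n$ satisfies $|r-c(p)|\le\varepsilon$. By Lemma 5, the event $|r-c(p)|>\varepsilon$ therefore has probability at most $q^{2n+o(n)}$ under both $\mu$ and $\nu$.

Conversely, two given nodes form an isolated edge with $\mu$-probability $pq^{2(n-2)}$. The ratio $r$ is multiplicative over components and equals $1/2$ for one edge. So, conditionally on this event, $r\to c(p)/2$ in probability. This proves (i).

For $p=1/2$, the ratio in (ii) is $\mathbb E_\nu(r\mid\mathcal S_n)$. We have $0\le r\le1$, and the exceptional event has conditional probability at most $4^{-n+o(n)}\lambda^{-n}\to0$. So the ratio tends to $c(1/2)$. Taking $\mathcal S_n$ to be the family of all graphs shows that $c(1/2)=c$. This proves (ii).

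For (iii), take the skeletons formed by an isolated edge and a connected graph on the other nodes. They carry $n(n-1)$ times as many DAGs as there are CDAGs on $n-2$ nodes. Almost all DAGs are connected [1], and $\#DAGs$ is asymptotic to a constant times $n!\,2^{\binom n2}\rho^{-n}$ [4, 10]. So the family carries a fraction $(8\rho^2+o(1))4^{-n}>4^{-n}$ of the DAGs. Its ratio tends to $c/2$, by (ii) applied to the connected skeletons. ∎

## Appendix C: Asymptotic Behavior of the Skeleton

**Theorem 3.** Let $\mu'$ be the law of $G(n,p')$, where $p'=p+pq\kappa/n$. The total variation distance between $\nu$ and $\mu'$ tends to 0, and (1) holds. For $p=1/2$, the distance between $\mu'$ and the law of the skeleton of a uniformly random EG also tends to 0.

*Proof.* Since $\mu'$ is a product measure, the subadditivity of entropy [14, Chapter 4] bounds the Kullback–Leibler divergence by
$$\mathrm{KL}(\nu\,\|\,\mu')\le\sum_e\mathbb E_\nu\,\mathrm{KL}\big(\mathrm{Ber}(p_e)\,\|\,\mathrm{Ber}(p')\big)\le\sum_e\frac{\mathbb E_\nu(p_e-p')^2}{p'(1-p')}.$$
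Here $e$ ranges over the pairs of nodes, and $p_e$ is the $\nu$-probability that $e$ is an edge given all the other pairs.

Let $e=\{u,v\}$, and let $H$ be the graph with the edge $uv$ removed if present. By deletion and contraction, adding this edge multiplies $a(H)$ by $1+x_e$, where $x_e=a(H/e)/a(H)$. Hence
$$p_e=\frac{p(1+x_e)}{1+px_e}=p+pq\,x_e+O(x_e^2).$$

By Lemma 5 with a small $\delta_0$, outside an event of $\nu$-probability $e^{-\Omega(n)}$ the graph is typical and all its degrees are at least $\delta_0n$. That event contributes $o(1)$ to the sum. Outside it, $x_e=O(1/n)$ for every $e$, by (4).

Moreover, for all but $o(n^2)$ pairs, both nodes have degree $(p+o(1))n$ and they have $(q^2+o(1))n$ common non-neighbors. For these pairs, Lemma 3(iii) gives
$$\frac{a(H-\{u,v\})}{a(H)}=\frac{\rho^2+o(1)}{n^2},\qquad\frac{a(H-\{u,v\})}{a(H/e)}=\frac1n\Big(\frac{\rho\,\psi(q\rho)}{\psi(q^2\rho)}+o(1)\Big).$$
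So $x_e=(\kappa+o(1))/n$. Thus, $p_e-p'$ is $o(1/n)$ for these pairs and $O(1/n)$ for the others. The divergence tends to 0, and by Pinsker's inequality so does the total variation distance.

Under both $\mu$ and $\mu'$, a Taylor expansion gives, in probability,
$$\log\frac{\mu'(G)}{\mu(G)}=\frac\kappa n\Big(e(G)-p\binom n2\Big)-\frac{pq\kappa^2}4+o(1).$$
This is bounded in probability under both laws. So a sequence of events has probability tending to 0 under $\mu$ if and only if it does under $\mu'$. Consequently, $\nu(G)/\mu'(G)\to1$ in $\mu$-probability. Since $a(G)/\mathbb E\,a(G(n,p))=\nu(G)/\mu(G)$, this proves (1).

Finally, let $p=1/2$. The skeleton of a uniformly random EG has density $r/\mathbb E_\nu r$ with respect to $\nu$. The function $r$ is bounded and tends to $c>0$ in $\nu$-probability. So this density tends to 1 in mean. ∎

## References

1. Peña, J.M.: Approximate counting of graphical models via MCMC revisited. arXiv:1301.7189 (2013)
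2. Gillispie, S.B., Perlman, M.D.: The size distribution for Markov equivalence classes of acyclic digraph models. Artificial Intelligence 141 (2002)
3. Schmid, D., Sly, A.: On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395 (2022)
4. Bender, E.A., Richmond, L.B., Robinson, R.W., Wormald, N.C.: The asymptotic number of acyclic digraphs I. Combinatorica 6 (1986)
5. Radhakrishnan, A., Solus, L., Uhler, C.: Counting Markov equivalence classes by number of immoralities. arXiv:1611.07493 (2016)
6. Reidys, C.M.: Acyclic orientations of random graphs. Advances in Applied Mathematics 21 (1998)
7. McKay, B.D.: On the shape of a random acyclic digraph. Mathematical Proceedings of the Cambridge Philosophical Society 106 (1989)
8. Chung, F.R.K., Graham, R.L., Wilson, R.M.: Quasi-random graphs. Combinatorica 9 (1989)
9. Greene, C., Zaslavsky, T.: On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. Transactions of the American Mathematical Society 280 (1983)
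10. Robinson, R.W.: Counting labeled acyclic digraphs. In: New Directions in the Theory of Graphs. Academic Press (1973)
11. Verma, T., Pearl, J.: Equivalence and synthesis of causal models. In: Uncertainty in Artificial Intelligence (1990)
12. Andersson, S.A., Madigan, D., Perlman, M.D.: A characterization of Markov equivalence classes for acyclic digraphs. Annals of Statistics 25 (1997)
13. Chickering, D.M.: A transformational characterization of equivalent Bayesian network structures. In: Uncertainty in Artificial Intelligence (1995)
14. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
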